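# A Direct Proof of the Witness Theorem for Reward-uncertain MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust planning in Markov decision processes (MDPs) with imprecise rewards benefits from a set of policies containing an optimal policy for each feasible reward. The witness theorem of Regan and Boutilier (2010) justifies building such a set by local search. We give a short, self-contained proof for finite discounted MDPs with a strictly positive initial distribution: if some policy beats every member of a finite, nonempty set at some reward, then so does a local adjustment of one member. The proof copies a single action of the better policy, at the state where that policy leads by the most. It uses only the equations of policy evaluation. We also show that the hypothesis is necessary, treat the ties for which the original wording fails, and bound the error of an incomplete set.

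## Introduction

When the reward function of an MDP is known only to lie in a polytope, minimax regret is a natural criterion for choosing a policy. It is NP-hard to optimize (Xu and Mannor 2009), but reduces to linear programming once the *nondominated policies*, those optimal for some feasible reward, are listed. Regan and Boutilier (2010) generate these policies with the πWitness algorithm. Its correctness rests on their Theorem 1, the *witness theorem*: an unfinished list is always exposed by a local adjustment of a policy already on it.

Their theorem is modeled on the witness theorem for POMDPs (Littman 1994; Kaelbling, Littman, and Cassandra 1998), and they justify it by citing policy improvement (Puterman 1994). The cited fact, that a suboptimal policy has an improving adjustment, is the theorem itself for one policy and one reward, and it carries all of the work. It is usually derived from the Bellman optimality equation, from linear programming duality, or from the performance difference lemma (Howard 1960; Kakade and Langford 2002). The last of these requires a telescoping series or a summation against the flow constraints (Cheng et al. 2019). Later enumeration methods use the Bellman optimality conditions to traverse reward regions (Oh and Kim 2011), or search among policies that differ at one state (Li, Ju, and Shroff 2024).

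We make three contributions, all for finite discounted MDPs with a strictly positive initial distribution. First, we prove the witness theorem by inspecting one state and one action. The proof needs no optimality equation, limit, duality or flow constraint, and it names the adjustment that works. Second, we determine exactly when a witness exists. This matters because the original statement, read literally, is false when a missing policy merely ties. Third, we obtain an error bound for incomplete sets from the same inequality.

The ingredients are old. Starting from the best listed policy and borrowing one choice from a better policy is the plan of the POMDP proof. Examining the state where a difference is largest is the discrete maximum principle, familiar from Bellman residual bounds (Williams and Baird 1993). What we offer is their direct combination, which removes the theory of optimal policies from the proof.

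## Background

### Markov Decision Processes

Consider an MDP with finite state set $S$, finite action set $A$, transition distributions $P_{sa}$, discount factor $0\le\gamma<1$, and initial distribution $\beta$. Like Regan and Boutilier (2010), we take $\beta(s)>0$ for all $s$. Policies are stationary and may be randomized. For a reward $\mathbf r$, the values of a policy $\pi$ satisfy the evaluation equations

$$Q^\pi(s,a)=r(s,a)+\gamma\,P_{sa}\cdot V^\pi,\qquad V^\pi(s)=\sum_a\pi(s,a)\,Q^\pi(s,a).\tag{1}$$

We identify $\pi$ with its vector $\mathbf f$ of discounted state-action occupancy frequencies, and write $\mathbf f[s]$ for the frequencies when starting at $s$. Thus $\mathbf f[s]\cdot\mathbf r=V^\pi(s)$ and $\mathbf f\cdot\mathbf r=\beta\cdot V^\pi$. A second policy $\sigma$ will have frequencies $\mathbf g$.

### Imprecise Rewards and Nondominated Policies

Let $\mathcal R$ be a nonempty bounded polytope of feasible rewards, given by $|\mathcal R|$ linear constraints. A policy is *nondominated* if it has maximum value for some $\mathbf r\in\mathcal R$, and $\Gamma$ denotes the set of such policies.

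Throughout, $\Gamma'$ is a finite, nonempty set of policies. Define

$$V(\mathbf r)=\max_{\mathbf g}\ \mathbf g\cdot\mathbf r,\qquad V_{\Gamma'}(\mathbf r)=\max_{\mathbf f\in\Gamma'}\ \mathbf f\cdot\mathbf r .$$

We call $\Gamma'$ *incomplete* if some policy beats all of its members at some $\mathbf r\in\mathcal R$. Otherwise it is *complete*, and $V_{\Gamma'}=V$ on $\mathcal R$.

## Finding Witnesses

The *local adjustment* of $\pi$ at $(s,a)$ takes $a$ as its first action if the process starts at $s$, and follows $\pi$ in every other respect. Its frequencies are

$$\mathbf f^{s:a}=\mathbf f+\beta(s)\Big(\mathbf e^{s:a}+\gamma\sum_tP_{sa}(t)\,\mathbf f[t]-\mathbf f[s]\Big),$$

where $\mathbf e^{s:a}$ is the unit vector at $(s,a)$. (The formula printed by Regan and Boutilier differs from this verbal definition, which is also theirs. We cover the printed version below.) Taking the product with $\mathbf r$ gives

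$$\mathbf f^{s:a}\cdot\mathbf r=\mathbf f\cdot\mathbf r+\beta(s)\big(Q^\pi(s,a)-V^\pi(s)\big).\tag{2}$$

### The Witness Theorem

**Theorem 1.** *If $\Gamma'$ is incomplete, then there exist $\mathbf f\in\Gamma'$, a pair $(s,a)$ and $\mathbf r\in\mathcal R$ such that $\mathbf f^{s:a}\cdot\mathbf r>\mathbf f'\cdot\mathbf r$ for all $\mathbf f'\in\Gamma'$.*

*Proof.* Let $\sigma$ beat every member of $\Gamma'$ at $\mathbf r$, and let $\pi$, with frequencies $\mathbf f$, be the best member at $\mathbf r$. Choose a state $s$ at which the lead $V^\sigma-V^\pi$ attains its maximum $M$. The $\beta$-average of the lead is positive, so $M>0$.

Choose $a$ with $Q^\sigma(s,a)\ge V^\sigma(s)$, which is possible by (1). (If $\sigma$ is deterministic, take $a=\sigma(s)$.) Since $Q^\sigma(s,a)-Q^\pi(s,a)=\gamma P_{sa}\cdot(V^\sigma-V^\pi)\le\gamma M$,

$$Q^\pi(s,a)\ \ge\ V^\sigma(s)-\gamma M\ =\ V^\pi(s)+(1-\gamma)M.\tag{3}$$

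By (2), $\mathbf f^{s:a}\cdot\mathbf r>\mathbf f\cdot\mathbf r\ge\mathbf f'\cdot\mathbf r$ for all $\mathbf f'\in\Gamma'$. ∎

Intuitively, the continuation after the first step accounts for at most $\gamma M$ of the largest lead $M$, so the first action must account for the rest.

We call a reward $\mathbf r$ as in Theorem 1 a *witness*. Note that the derivation of (3) is valid for any two policies and any reward, whatever the sign of $M$. The proof of the theorem is now finished. The remainder of the paper relates it to the original wording and draws consequences.

### The Converse

The *switch* of $\pi$ at $(s,a)$ is the policy that takes $a$ at every visit to $s$ and agrees with $\pi$ elsewhere.

**Observation 1.** *If $c=Q^\pi(s,a)-V^\pi(s)\ge0$, then the switch $\sigma$ of $\pi$ at $(s,a)$ satisfies $\mathbf g\cdot\mathbf r\ge\mathbf f^{s:a}\cdot\mathbf r$. Consequently, $\Gamma'$ has a witness only if it is incomplete.*

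*Proof.* By (1), the lead $D=V^\sigma-V^\pi$ satisfies

$$D(t)=c\,\mathbf 1[t=s]+\gamma\sum_b\sigma(t,b)\,P_{tb}\cdot D .$$

Hence $\min D\ge\gamma\min D$, so $D\ge0$, and then $D(s)\ge c$. It follows that $(\mathbf g-\mathbf f)\cdot\mathbf r=\beta\cdot D\ge\beta(s)c$, which by (2) is the first claim. At a witness, $\mathbf f^{s:a}$ beats $\mathbf f$, so $c>0$ and the switch beats every member of $\Gamma'$. ∎

Thus no hypothesis weaker than incompleteness can yield the conclusion of Theorem 1.

### Handling Ties

The hypothesis in Regan and Boutilier (2010) reads $\Gamma'\subsetneq\Gamma$. Suppose $\Gamma$ is understood, as is customary for POMDPs, to be pruned so that each member strictly beats all the others at some feasible reward. Then every nonempty proper subset is incomplete, and Theorem 1 gives their statement.

If tied policies are retained, their statement is false. Take one state and two actions, with $1\le r(a_1)\le2$ and $0\le r(a_2)\le1$. Both actions are optimal at the reward $(1,1)$, so both are nondominated. Yet the set containing only "always take $a_1$" has no witness.

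A local step nevertheless finds a missing policy even in this situation.

**Observation 2.** *Let $\Gamma_d$ be the set of deterministic nondominated policies, and let $\emptyset\ne\Gamma'\subsetneq\Gamma_d$. If $\Gamma'$ has no witness, then there exist $\mathbf f\in\Gamma'$, $(s,a)$ and $\mathbf r\in\mathcal R$ such that $\mathbf f^{s:a}\cdot\mathbf r=V_{\Gamma'}(\mathbf r)$ and the switch of $\mathbf f$ at $(s,a)$ lies in $\Gamma_d\setminus\Gamma'$.*

*Proof.* Let $\sigma\in\Gamma_d\setminus\Gamma'$ be optimal for $\mathbf r\in\mathcal R$. By Theorem 1, some members of $\Gamma'$ are also optimal for $\mathbf r$. Among them, choose $\pi$ to agree with $\sigma$ at as many states as possible.

There is no witness, so (2) gives $Q^\pi(s,a)\le V^\pi(s)$ for all $(s,a)$, and (3) then gives $V^\sigma\le V^\pi$. These two vectors have the same $\beta$-average and $\beta>0$, so they are equal.

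Take $s$ with $\pi(s)\ne\sigma(s)$, and put $a=\sigma(s)$. Then $Q^\pi(s,a)=Q^\sigma(s,a)=V^\pi(s)$, so $\mathbf f^{s:a}\cdot\mathbf r=V_{\Gamma'}(\mathbf r)$. By Observation 1, the switch is optimal for $\mathbf r$. It agrees with $\sigma$ at more states than $\pi$ does, so it is not in $\Gamma'$. ∎

### The Printed Adjustment

The formula displayed by Regan and Boutilier subtracts $\mathbf f$ where we subtract $\mathbf f[s]$. This replaces $V^\pi(s)$ in (2) by the average $\beta\cdot V^\pi$.

Theorem 1 holds for that formula too. Choose $\mathbf r$ and $\pi$ as in its proof. If $V^\pi$ is constant, the two versions of (2) coincide. Otherwise, choose $s$ with $V^\pi(s)>\beta\cdot V^\pi$ and $a$ with $Q^\pi(s,a)\ge V^\pi(s)$. This adjustment beats $\mathbf f$, and hence all of $\Gamma'$.

The one-state counterexample applies to both formulas. The converse, however, fails for the printed one. With a single action and two absorbing states of unequal reward, it reports a witness against the only policy. We therefore keep the verbal definition.

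### The πWitness Algorithm

The algorithm starts from a deterministic optimal policy for some feasible reward. For each listed $\mathbf f$ and each $(s,a)$, it solves the linear program (LP)

$$\delta(\mathbf f,s,a)=\max\big\{\delta:\ \mathbf r\in\mathcal R,\ \ \delta\le(\mathbf f^{s:a}-\mathbf f')\cdot\mathbf r\ \ \forall\,\mathbf f'\in\Gamma'\big\}.\tag{4}$$

While the value is positive, it adds a deterministic optimal policy for the maximizing $\mathbf r$ and solves the LP again.

By Observation 1, each added policy is new, so the algorithm stops after listing some number $N\le|\Gamma_d|$ of policies. Enlarging $\Gamma'$ cannot increase (4), so the final set has no witness and is complete by Theorem 1. Each LP either adds a policy or disposes of a triple $(\mathbf f,s,a)$. The algorithm therefore solves $N$ MDPs and at most $N(|S||A|+1)$ LPs, each with $|S||A|+1$ variables and at most $N+|\mathcal R|$ constraints.

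By (2) and (3), the best listed policy at each feasible reward is optimal from every state. So if the true initial distribution has zeros, running the algorithm with any positive $\beta$ still produces a complete set, though it may be larger than necessary.

## Bounding the Error of a Partial Set

Let $\epsilon=\max_{\mathbf r\in\mathcal R}\big(V(\mathbf r)-V_{\Gamma'}(\mathbf r)\big)$. Define max regret and minimax regret by

$$MR(\mathbf f)=\max_{\mathbf r\in\mathcal R}\big(V(\mathbf r)-\mathbf f\cdot\mathbf r\big),\qquad MMR=\min_{\mathbf f}MR(\mathbf f).$$

Let $MR'$ and $MMR'$ be the same quantities with $V_{\Gamma'}$ in place of $V$, and let $\tilde{\mathbf f}$ minimize $MR'$. Regan and Boutilier (2011) developed a separate enumeration algorithm with anytime error bounds. Inequality (3) supplies a bound of the classical Bellman residual type directly from the LPs (4).

**Theorem 2.** *For every finite, nonempty $\Gamma'$,*

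$$\epsilon\le\frac1{1-\gamma}\ \max_{\mathbf f\in\Gamma',\,s,\,a}\frac{\delta(\mathbf f,s,a)}{\beta(s)}\qquad\text{and}\qquad MMR'\le MMR\le MR(\tilde{\mathbf f})\le MMR'+\epsilon .$$

*Proof.* Choose $\mathbf r$ attaining $\epsilon$. Let $\sigma$ be optimal for $\mathbf r$, and let $\pi$ be the best member of $\Gamma'$ at $\mathbf r$. The lead has $\beta$-average $\epsilon$, so $M\ge\epsilon$. Now (2) and (3) give $\delta(\mathbf f,s,a)\ge\beta(s)(1-\gamma)\epsilon$ for some $(s,a)$, proving the first claim.

For the second, $V_{\Gamma'}\le V\le V_{\Gamma'}+\epsilon$ implies $MR'\le MR\le MR'+\epsilon$ for every policy. Minimize the left inequality, and evaluate the right one at $\tilde{\mathbf f}$. ∎

The second claim contains both parts of Theorem 2 of Regan and Boutilier (2010), with their bound $2\epsilon$ on $MR(\tilde{\mathbf f})-MMR$ reduced to $\epsilon$.

## Conclusion

We proved the witness theorem from the evaluation equations alone, by copying a better policy at the state of its largest lead. For finite discounted MDPs with a positive initial distribution, a finite nonempty set has a witness exactly when it is incomplete. The same inequality locates tied policies and bounds the error of a partial set. That bound depends on the ratios $\delta(\mathbf f,s,a)/\beta(s)$, and it would be useful to learn whether processing adjustments in order of these ratios improves the anytime behavior of πWitness.
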